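\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dz}[1]{\|#1\|_{\mathbb T}}

\title[A Donsker theorem for Toeplitz and Hankel matrices]
{A Donsker theorem for the eigenvalues of Toeplitz and Hankel matrices with i.i.d.\ entries having all moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F_n$ be the empirical spectral distribution function of a scaled $n\times n$ symmetric Toeplitz or Hankel matrix, and let $F$ be its limit. We assume that the input sequence is i.i.d.\ with mean zero, variance one and all moments finite; random signs are allowed. We prove that $\sqrt n(F_n-F)$ converges in distribution, as a process on the whole line, to a continuous nondegenerate limit. The limit is Gaussian, apart from an explicit term due to the diagonal entry in the Toeplitz case. This gives limit laws for linear eigenvalue statistics with any test function of bounded variation, and shows that the Kolmogorov distance between $F_n$ and $F$ has exact order $n^{-1/2}$.
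\end{abstract}

\maketitle

\section{Introduction and main results}

For a real symmetric matrix $A_n$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, the linear eigenvalue statistic with test function $f$ is $\Tr f(A_n)=\sum_k f(\lambda_k)$. Indicators of half-lines give the empirical spectral distribution function
$$F_n(t)=\frac1n\#\{k:\lambda_k\le t\}.$$
A functional limit theorem for $F_n$ describes the fluctuations of eigenvalue counts, of single eigenvalues, and of all statistics with $f$ of bounded variation. It cannot be deduced from results for smooth $f$. For the Gaussian unitary ensemble, for instance, smooth statistics have bounded variance \cite{Joh}, while counts in the bulk have variance of order $\log n$ \cite{Gus}.

For patterned matrices built from $O(n)$ independent variables, the fluctuation theory is mostly about polynomials. Chatterjee \cite{Cha} treated Gaussian Toeplitz matrices. Liu, Sun and Wang \cite{LSW} treated Toeplitz and Hankel matrices with general entries; see also \cite{KM}. Adhikari and Saha \cite{AS} considered Gaussian matrices of circulant type. Our starting point is the paper of Maurya and Saha \cite{MS}. They proved a central limit theorem for reverse circulant matrices with independent entries having bounded moments, and pointed out that their method covers only even polynomials. Monomials for general patterns were later studied in \cite{KMS}.

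The eigenvalues of a reverse circulant matrix are signed square roots of periodogram ordinates. Rough test functions can therefore be reached by Edgeworth expansions in a fixed dimension, as Fa\"y and Soulier \cite{FS} did under a smoothness condition on the law of the entries. A Hankel matrix is a corner of a reverse circulant matrix of twice the size, and a Toeplitz matrix is a corner of a symmetric circulant. For these corners no formula for the eigenvalues is available. To our knowledge no limit theorem for their eigenvalue counts has been published, although numerical work \cite{BG} suggests that the counts fluctuate much more than for Wigner matrices. We prove such a theorem here.

Throughout, the input sequence satisfies
\begin{equation}\label{eq:cond}
x_0,x_1,\dots\ \text{are i.i.d.\ and real},\quad \E x_0=0,\quad \E x_0^2=1,\quad \E|x_0|^k<\infty\ \text{ for all }k.
\end{equation}
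The matrix $A_n$ is one of
$$T_n=\frac1{\sqrt n}\big(x_{|i-j|}\big)_{0\le i,j<n},\qquad H_n=\frac1{\sqrt n}\big(x_{i+j}\big)_{0\le i,j<n}.$$
Bryc, Dembo and Jiang \cite{BDJ}, and for $T_n$ also Hammond and Miller \cite{HM}, showed that $F_n$ converges weakly, together with its moments, to a limit $F$. This limit depends on the pattern but not on the law of $x_0$. Our first result gives the rate of convergence, and the regularity of $F$ needed to describe the fluctuations.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:cond}. For $A_n=T_n$ or $H_n$, and every $p\ge1$,
$$\E\sup_{t\in\R}|F_n(t)-F(t)|^p\le C_p\,n^{-p/2}.$$
For $T_n$, the limit $F$ has a bounded H\"older continuous density $\rho$. For $H_n$, it is continuous on $\R$ and has a continuous derivative $\rho$ on $\R\setminus\{0\}$.
\end{theorem}

We call $t$ a \emph{bulk point} if $\rho(t)>0$ and, in the Hankel case, $t\ne0$. Bulk points carry the full mass of $F$. Our main result is the following.

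\begin{theorem}\label{thm:donsker}
Assume \eqref{eq:cond}. There is a centred Gaussian process $G$ with continuous paths, vanishing at $\pm\infty$ and independent of $x_0$, such that in the Skorokhod space $D[-\infty,\infty]$,
$$\sqrt n\,(F_n-F)\ \stackrel{d}{\longrightarrow}\ Z:=\begin{cases}G-x_0\,\rho&\text{for }T_n,\\ G&\text{for }H_n.\end{cases}$$
Moreover $\Var G(t)>0$ at every bulk point $t$. For $H_n$ the process $G$ is odd.
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{eq:cond}, and let $A_n=T_n$ or $H_n$.
\begin{enumerate}
\item[(i)] For every $f$ of bounded variation on $\R$,
$$\frac1{\sqrt n}\Big(\Tr f(A_n)-n\int f\,dF\Big)\stackrel{d}{\longrightarrow}-\int Z\,df .$$
\item[(ii)] $\sqrt n\sup_t|F_n(t)-F(t)|\stackrel{d}{\longrightarrow}\sup_t|Z(t)|$, which is almost surely positive.
\item[(iii)] If $t$ is a bulk point and $k=\lceil nF(t)\rceil$, then $\sqrt n(\lambda_k-t)\stackrel{d}{\longrightarrow}-Z(t)/\rho(t)$.
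\end{enumerate}
\end{corollary}

\begin{remark}
No smoothness of the law of $x_0$ is assumed. Unlike \cite{MS}, we require identically distributed entries. The results concern intervals of fixed length and do not determine local eigenvalue statistics.
\end{remark}

Following Sen and Vir\'ag \cite{SV1,SV2}, who proved that the Toeplitz limit has a bounded density, we write the matrix as a compression of its Fourier coefficients. Cutting the frequency axis at one point is almost a perturbation of low rank, a fact familiar from fast Toeplitz solvers \cite{MRT}. This expresses the eigenvalue count as a sum of small terms, each depending on one window of frequencies. For Gaussian input, disjoint windows are independent. For other inputs they are not, and we must handle very rough functions of more than $\sqrt n$ Fourier coefficients. The key step, Lemma \ref{lem:edge}, is an Edgeworth expansion in this growing dimension. It shows that the non-Gaussian law is felt only by Hermite components of bounded degree.

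Theorem \ref{thm:rate} is proved in Section \ref{sec:rate}. Theorem \ref{thm:donsker} and Corollary \ref{cor} are proved in Section \ref{sec:donsker}.

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

We write $e(\theta)=e^{2\pi i\theta}$, and $\dz{\theta}$ for the distance from $\theta$ to $\Z$. The symbols $\E$ and $\|\cdot\|_p$ refer to the given input, while $\E_g$ and $\|\cdot\|_{g,p}$ refer to standard Gaussian input. For a function $X$ of the Gaussian input, $X^{>K}$ is the sum of its Hermite components of degree greater than $K$. Constants may depend on the law of $x_0$, and $n$ is assumed large.

We begin with the Fourier representation. For $1\le k\le n$ put
$$\omega_k=\frac{2k-1}{4n},\qquad u_k=\frac1{\sqrt{2n}}\Big(e\big(\omega_k(j-\tfrac{n-1}2)\big)\Big)_{0\le j<n},$$
and let $U=(u_1,\dots,u_n,\bar u_1,\dots,\bar u_n)$. With $\mathbf d=\operatorname{diag}(d_1,\dots,d_n)$, define
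\begin{align*}
\text{Toeplitz:}&\quad d_k=\frac1{\sqrt n}\Big(\sqrt2\,x_0+2\sum_{j=1}^{n-1}x_j\cos2\pi\omega_kj\Big),& D&=\begin{pmatrix}\mathbf d&0\\0&\mathbf d\end{pmatrix},\\
\text{Hankel:}&\quad d_k=\frac1{\sqrt n}\sum_{j=0}^{2n-1}x_j\,e\big(-\omega_k(j-n+1)\big),& D&=\begin{pmatrix}0&\mathbf d\\\bar{\mathbf d}&0\end{pmatrix}.
\end{align*}
We have $\sum_k\cos2\pi\omega_kh=0$ for integers $0<|h|<2n$. Hence $UU^*=I$, and
\begin{equation}\label{eq:A}
A:=UDU^*=T_n+\frac{(\sqrt2-1)x_0}{\sqrt n}I\quad\text{or}\quad A=H_n,
\end{equation}
respectively. The linear forms $d_k$ (their real and imaginary parts in the Hankel case) are mutually orthogonal. For Gaussian input the $d_k$ are i.i.d., with law $N(0,2)$ in the Toeplitz case and with density $(2\pi)^{-1}e^{-|z|^2/2}$ on $\mathbb C$ in the Hankel case.

For an orthogonal projection $\Pi$, let $\nu(\Pi,D;t)$ be the number of eigenvalues in $(-\infty,t]$ of the compression of $D$ to the range of $\Pi$. The counting function of $A$ is then $N(t)=\nu(U^*U,D;t)$. Let $S$ be the orthogonal projection on $\ell^2(\Z)$ with entries
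$$S_{kl}=\frac{\sin(\pi(k-l)/2)}{\pi(k-l)},\qquad S_{kk}=\frac12 .$$

\begin{definition}
A \emph{window} is an interval $W\subseteq[n]=\{1,\dots,n\}$. Let $S_W$ be the corresponding principal submatrix of $S$, and let $P_W$ be its spectral projection for $[\frac12,1]$. Let $D_W$ be the submatrix of $D$ formed from $(d_k)_{k\in W}$, and put
$$\nu_W(t)=\nu(P_W\oplus P_W,D_W;t).$$
If $|W|\ge2$, split $W$ into halves $W',W''$ whose sizes differ by at most one, and put $c_W=\nu_W-\nu_{W'}-\nu_{W''}$. If $|W|=1$, put $c_W=\nu_W$.
\end{definition}

Starting from $[n]$, split repeatedly until singletons are reached. The windows obtained after $i$ splittings are said to have \emph{level} $L=2^i$. There are at most $L$ of them, their sizes are $\lfloor n/L\rfloor$ or $\lceil n/L\rceil$, and $L<2n$. Summing over the windows of all levels gives $\nu_{[n]}=\sum_Wc_W$.

We write $X\approx_\varepsilon X'$ if $X-X'$ is the sum of a matrix of norm at most $\varepsilon$ and a matrix of rank at most $C\log^2(1/\varepsilon)$, where $C$ is absolute.

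\begin{lemma}\label{lem:rank}
If $|W|=s\ge2$ and $\varepsilon\le1/(s+1)$, then $P_W\approx_\varepsilon P_{W'}\oplus P_{W''}$. If $\varepsilon\le1/(n+1)$, then $U^*U\approx_\varepsilon P_{[n]}\oplus P_{[n]}$.
\end{lemma}

\begin{proof}
Constant factors in $\varepsilon$ are harmless. Consider the matrix $(1/(a+b))$ with $1\le a\le s$ and $b\ge0$. For $2^i\le a<2^{i+1}$ and $a_0=3\cdot2^{i-1}$,
$$\Big|\frac1{a+b}-\sum_{j<J}\frac{(a_0-a)^j}{(a_0+b)^{j+1}}\Big|\le\frac{3^{-J}}{a+b}.$$
This gives an approximation of rank at most $J(1+\log_2s)$ with Hilbert--Schmidt error at most $3^{-J}\sqrt{2s}$. So the matrix is $\approx_\varepsilon0$.

By the addition formula for the sine, the block $S_{W,\Z\setminus W}$ is a sum of four such matrices multiplied by bounded diagonal matrices. It is therefore $\approx_\varepsilon0$. Since $S_W-S_W^2=S_{W,\Z\setminus W}S_{W,\Z\setminus W}^*$, all but $C\log^2(1/\varepsilon)$ eigenvalues of $S_W$ lie within $\varepsilon$ of $\{0,1\}$. Thus $P_W\approx_\varepsilon S_W$. The same facts for $W'$ and $W''$ give $S_W\approx_\varepsilon S_{W'}\oplus S_{W''}\approx_\varepsilon P_{W'}\oplus P_{W''}$.

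The entries of $U^*U$ are $\sin(\pi u/2)/(2n\sin(\pi u/2n))$, with $u=k-l$ in the diagonal blocks and $u=k+l-1$ in the other two. The functions
$$\frac1{2\sin(\pi z/2)}-\frac1{\pi z}\qquad\text{and}\qquad\frac1{2\sin(\pi z/2)}-\frac1{\pi z}-\frac1{\pi(2-z)}$$
are analytic in $|z|<2$ and $|z-1|<3$ respectively. At $z=u/n$, their Taylor polynomials of degree $J$ give matrices of rank at most $J+1$, with errors exponentially small in $J$. The polar parts give $S_{[n]}$ in the diagonal blocks, and matrices of the type treated above in the other two.
\end{proof}

If $\Pi\approx_\varepsilon\Pi'$ are orthogonal projections and $\varepsilon\le\frac12$, then
\begin{equation}\label{eq:compare}
\nu(\Pi,D;t)\le\nu(\Pi',D;t+4\varepsilon\|D\|)+C\log^2(1/\varepsilon).
\end{equation}
Indeed, intersect the spectral subspace counted on the left with the kernel of the low rank part. On the intersection $|\Pi'y-y|\le\varepsilon|y|$. So $\Pi'$ is injective there and changes Rayleigh quotients by at most $4\varepsilon\|D\|$, and the min-max principle gives \eqref{eq:compare}.

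The next two lemmas concern Gaussian input. Let $\gamma(t,t')$ be the standard Gaussian measure of $(t,t']$, for $-\infty\le t<t'\le\infty$.

\begin{lemma}\label{lem:wegner}
For a window of size $s$,
$$\E_g[\nu_W(t')-\nu_W(t)]\le Cs\min\big\{|t'-t|^{1/2},\ \gamma(t,t')^{1/4}\big\}.$$
\end{lemma}

\begin{proof}
We translate or dilate all the $d_k$, in the manner of \cite{Weg,Klo}. Differentiating their joint density gives
\begin{equation}\label{eq:score}
\begin{aligned}
\frac{d}{dt}\E_g\nu_W(t)&=-\frac12\sum_{k\in W}\E_g[\nu_W(t)\,d_k]&&\text{(Toeplitz)},\\
t\frac{d}{dt}\E_g\nu_W(t)&=\sum_{k\in W}\E_g[\nu_W(t)(2-|d_k|^2)]&&\text{(Hankel, $t\neq0$)}.
\end{aligned}
\end{equation}
Changing one $d_k$ is a perturbation of rank at most two, so it changes $\nu_W(t)$ by at most $2$. Since $d_k$ and $2-|d_k|^2$ are centred, both right sides are $O(s)$. As $0\le\nu_W\le2s$, this proves the first bound in the Toeplitz case.

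In the Hankel case we also need an estimate near $0$. In a real orthonormal basis of the range of $P_W$, the compression is $\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$ with $M=\sum_kd_kv_kv_k^T$, where the $v_k$ are real and $\sum_kv_kv_k^T=I$. For $y>0$ put $a_k=y\,v_k^T(M^*M+y^2)^{-1}v_k$. Direct differentiation gives
$$\partial_{d_k}\partial_{\bar d_k}\log\det(M^*M+y^2)=y^2\big(v_k^T(M^*M+y^2)^{-1}v_k\big)\big(v_k^T(MM^*+y^2)^{-1}v_k\big)=a_k^2 .$$
The last equality holds because $M^T=M$, so that $MM^*=\overline{M^*M}$. By the Cauchy--Binet formula the determinant has the form $\alpha|d_k-z|^2+\beta$, with $\alpha\ge0$, $\beta>0$ and $z$ not depending on $d_k$. Hence the integral of $a_k^2$ over $d_k\in\mathbb C$ is at most $\pi$, and $\E_ga_k^2\le\frac12$. The number of eigenvalues in $[-y,y]$ is at most
$$4y^2\Tr(M^*M+y^2)^{-1}=4y\sum_ka_k,$$
and so has mean at most $4ys$. Together with \eqref{eq:score}, this bounds the mean count in an interval of length $h$ by $Cs(y+h/y)$. Take $y=\sqrt h$.

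For the second bound, interlacing shows that at most $2\#\{k\in W:|d_k|>u\}$ eigenvalues lie outside $[-u,u]$. This number has mean at most $Cse^{-u^2/4}$. The part of $(t,t']$ inside $[-u,u]$ has length at most $C\gamma(t,t')e^{u^2/2}$. Choose $u$ so that $e^{-u^2}=\gamma(t,t')$.
\end{proof}

\begin{lemma}\label{lem:cut}
For a window of size $s$, uniformly in $t$,
$$\|c_W(t)\|_{g,p}\le C_p\log^2(s+1),\qquad \E_g\nu_W(t)=sF(t)+O(\log^2(s+1)).$$
Moreover $F(t')-F(t)\le C\min\{|t'-t|^{1/2},\gamma(t,t')^{1/4}\}$.
\end{lemma}

\begin{proof}
Let $s\ge2$, $\varepsilon=(s+1)^{-2p-1}$ and $\zeta=4(s+1)^{-2p}$. If $\|D_W\|\le s+1$, then Lemma \ref{lem:rank} and \eqref{eq:compare} give
$$|c_W(t)|\le C_p\log^2(s+1)+\nu_W(t+\zeta)-\nu_W(t-\zeta).$$
By Lemma \ref{lem:wegner}, the last difference has $p$th moment at most $(2s)^{p-1}Cs\sqrt\zeta\le C_p$. The event $\|D_W\|>s+1$ has probability at most $Cse^{-s^2/4}$, and $|c_W|\le2s$ always. This proves the first bound.

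The mean $m_s(t)=\E_g\nu_W(t)$ depends only on $s$ and $t$. By Lemma \ref{lem:rank}, \eqref{eq:compare} and \cite{BDJ}, $m_n(t)/n\to F(t)$ at continuity points of $F$. Lemma \ref{lem:wegner} then gives the stated modulus of continuity of $F$, so the convergence holds at every $t$. By the first bound, $m_{2s}=2m_s+O(\log^2(s+1))$. Iterating along $s,2s,4s,\dots$ gives the formula for the mean.
\end{proof}

We now return to general input. For a window $W$ put $\omega_W=\omega_{\min W}\in(0,\frac12)$.

\begin{definition}
A window of level $L$ is \emph{good} if $|\omega_W-a/q|\ge L^{-2/3}$ for all integers $a$ and $1\le q\le L^{1/100}$. It has \emph{class} $j\ge0$ if $\frac12(\frac23)^{j+1}<\omega_W\le\frac12(\frac23)^j$.
\end{definition}

At level $L$ the points $\omega_W$ are $1/(4L)$-separated. So $O(L^{0.36})$ windows are not good. The good ones fall into $O(\log L)$ classes, and class $j$ contains $O((2/3)^jL)$ of them. The frequencies in one class have ratio at most $3/2$ and lie on one side of $1/3$. Hence, for large $L$, the frequencies of any good windows of one class, with repetitions allowed, satisfy
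\begin{equation}\label{eq:nonres}
\dz{\omega+\omega'}\ge\tfrac13L^{-2/3},\qquad\dz{\omega\pm\omega'\pm\omega''}\ge\tfrac13L^{-2/3}.
\end{equation}

\begin{lemma}\label{lem:edge}
Fix integers $p,B\ge1$. Let $W_1,\dots,W_p$ be good windows of the same class and the same level $L\ge n^{0.49}$. For $n\ge n_0(p,B)$ there is a polynomial $Q$ in the Gaussian input with $\E_gQ=0$ and
$$\|Q\|_{g,2}\le C_{p,B}\,n^{1/2}L^{-1.3}\le1,\qquad\|Q^{>K}\|_{g,2}\le2n^{-K/300}\quad\text{for all }K,$$
having the following property. Let $\Psi$ be a function of $d=(d_k)_{k\in\bigcup W_i}$ whose supremum and Lipschitz constant on $\{|d|\le u\}$ are at most $(nu)^B$, for every $u\ge1$. Then
$$\big|\E\Psi-\E_g[\Psi\,(1+Q)]\big|\le n^{-B}.$$
\end{lemma}

The proof is given at the end of this section. We also use the following form of hypercontractivity. It follows from \cite[Section 3]{MOO}, applied to the orthonormal polynomials of $x_0$ of degree at most $K$.

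\begin{result}\label{res:hyper}
Under \eqref{eq:cond}, a polynomial $X$ of degree at most $K$ in any number of the $x_j$ satisfies $\|X\|_p\le C_{p,K}\|X\|_2$. Consequently $\|X\|_2\le C_K\|X\|_1$.
\end{result}

\begin{lemma}\label{lem:moment}
Let $L\ge n^{0.49}$. For each window $W$ of level $L$, let $f_W$ be a real function of $(d_k)_{k\in W}$ with supremum and Lipschitz constant at most $n^5$. Suppose that $\|f_W\|_{g,4}\le\sigma$, and that $\|f_W\|_q+\|f_W\|_{g,q}\le C_q\log^2n$ for every $q$. Then $X=\sum_W(f_W-\E_gf_W)$ satisfies
$$|\E X|\le Cn^{2/5},\qquad\|X\|_p\le C_p\big(\sigma\sqrt L+n^{2/5}\big).$$
\end{lemma}

\begin{proof}
We may assume that $\E_gf_W=0$ and that $p$ is even. The windows that are not good contribute $O(L^{0.36}\log^2n)$. For a good window, Lemma \ref{lem:edge} gives
\begin{equation}\label{eq:bias}
|\E f_W|\le Cn^{1/2}L^{-1.3}\log^2n .
\end{equation}
The sum of these bounds is $O(n^{0.36})$, which proves the first assertion.

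Fix a class $\mathcal C$ of good windows and put $K=300(p+1)$. Write $f_W=\ell_W+h_W$, where $\ell_W$ is the part of degree at most $K$ in the Hermite expansion of $f_W$ in the variables $(d_k)_{k\in W}$. Both parts are functions of these variables, so they can be evaluated at any input. By Result \ref{res:hyper}, $\|h_W\|_{g,4}\le C\sigma$ and $\|h_W\|_{g,q}\le C_q\log^2n$. All functions used below satisfy the growth condition of Lemma \ref{lem:edge} for some fixed $B\ge p+1$.

\smallskip\noindent\emph{High degrees.}
Expand $\E(\sum_{W\in\mathcal C}h_W)^p$ and apply Lemma \ref{lem:edge} to each product $\Psi=h_{W_1}\cdots h_{W_p}$. For Gaussian input, distinct windows are independent. So if some window occurs exactly once, then $\Psi=\Psi^{>K}$, and
$$|\E\Psi|\le\|\Psi\|_{g,2}\|Q^{>K}\|_{g,2}+n^{-B}=O(n^{-p}).$$
For the other products we use $|\E\Psi|\le2\|\Psi\|_{g,2}+n^{-B}$, where the norm factorises over distinct windows. After summation, a window occurring twice contributes at most $C|\mathcal C|\sigma^2$. A window occurring $m\ge3$ times contributes at most $CL\log^{2m}n\le C(L^{1/3}\log^2n)^m$. Hence
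$$\Big\|\sum_{W\in\mathcal C}h_W\Big\|_p\le C\big(\sigma|\mathcal C|^{1/2}+L^{1/3}\log^2n\big).$$

\smallskip\noindent\emph{Low degrees.}
The sum $\ell=\sum_{W\in\mathcal C}\ell_W$ is a polynomial of degree at most $K$ in the input. The bound \eqref{eq:bias} also holds for $\ell_W$, so $\E\ell=O(n^{0.36})$. For polynomials $h$ of degree at most $K$ in one variable,
$$\Var h(x_0)\le C\sum_{r=1}^K\E\, h^{(r)}(x_0)^2,$$
because the right side is a positive definite form modulo constants. The Efron--Stein inequality therefore gives
$$\Var\ell\le C\sum_{r=1}^K\E|\nabla^r\ell|^2=C\sum_{r=1}^K\sum_{W\in\mathcal C}\E|\nabla^r\ell_W|^2 .$$
Here the derivatives are taken with respect to the input, and $|\cdot|$ is the Euclidean norm of a tensor. The equality holds pointwise, since different windows depend on orthogonal linear forms. Each $|\nabla^r\ell_W|^2$ is a polynomial in $(d_k)_{k\in W}$. By Lemma \ref{lem:edge} and Result \ref{res:hyper}, its mean is at most $C\E_g|\nabla^r\ell_W|^2+n^{-B}\le C\sigma^2+n^{-B}$. Using Result \ref{res:hyper} again, we get $\|\ell\|_p\le C(\sigma|\mathcal C|^{1/2}+n^{0.36})$.

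Finally sum over the $O(\log n)$ classes, using $\sum_{\mathcal C}|\mathcal C|^{1/2}\le C\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $Y_n(t)=n^{-1/2}(N(t)-nF(t))$, so that $Y_n(\pm\infty)=0$. We first show that for $-\infty\le t<t'\le\infty$,
\begin{equation}\label{eq:incr}
|\E Y_n(t)|\le Cn^{-1/200},\qquad\|Y_n(t')-Y_n(t)\|_p\le C_p\big(\gamma(t,t')^{1/64}+n^{-1/200}\big).
\end{equation}
Let $\eta=n^{-3}$, and let a tilde denote the average over $[t,t+\eta]$. As a function of $(d_k)_{k\in W}$, $\tilde c_W(t)$ is bounded by $2n$ and has Lipschitz constant $O(n^4)$. Lemma \ref{lem:rank} and \eqref{eq:compare} with $\varepsilon=n^{-10}$ give, for every input,
$$|\tilde c_W(t)|+|\tilde N(t)-\tilde\nu_{[n]}(t)|\le C\log^2n+Cn^{-6}\|D\|.$$
The right side is $O(\log^2n)$ in every $L^q$. There are at most $2n^{0.49}$ windows of level less than $n^{0.49}$. Using the formula for $\E_g\nu_{[n]}$ in Lemma \ref{lem:cut}, we obtain, in every $L^p$,
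\begin{equation}\label{eq:decomp}
\tilde N(t)-nF(t)=\sum_{L\ge n^{0.49}}\ \sum_{W\text{ of level }L}\big(\tilde c_W(t)-\E_g\tilde c_W(t)\big)+O(n^{0.49}\log^2n).
\end{equation}
Apply Lemma \ref{lem:moment} to $f_W=\tilde c_W(t')-\tilde c_W(t)$. Put $s=\lceil n/L\rceil$ and $\delta=\gamma(t,t')+\eta$. By Lemmas \ref{lem:wegner} and \ref{lem:cut} we may take
$$\sigma=C\min\{s^{1/4},\,s\,\delta^{1/16}\}\le Cs^{7/16}\delta^{1/64}.$$
Then $\sigma\sqrt L\le C\sqrt n\,s^{-1/16}\delta^{1/64}$, and this is summable over the levels. This proves \eqref{eq:incr} with $\tilde N$ in place of $N$. Since $\tilde N(t-\eta)\le N(t)\le\tilde N(t)$, it also holds for $N$.

Next we use chaining. Divide the line into $2^j$ intervals of equal Gaussian measure. By \eqref{eq:incr}, the largest increment of $Y_n$ across one of them has $L^p$ norm at most $C_p2^{j/p}(2^{-j/64}+n^{-1/200})$. For $p\ge1000$, the sum of these bounds over $j_0\le j\le\lceil4\log_2n\rceil$ is at most $C_p(2^{-j_0/100}+n^{-1/1000})$. On each interval of the finest partition, $N$ is monotone and $\sqrt nF$ varies by $O(n^{-1/2})$. It follows that $\sup_t|Y_n(t)|$ is bounded in every $L^p$, and that
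\begin{equation}\label{eq:tight}
\lim_{h\to0}\ \limsup_{n\to\infty}\ \E\sup_{\gamma(t,t')\le h}|Y_n(t')-Y_n(t)|=0 .
\end{equation}

For the regularity of $F$, put $\bar F_n=\E_gN/n$. The identities \eqref{eq:score} hold for $N$ as well, and they read
\begin{equation}\label{eq:density}
\bar F_n'(t)=-\frac12\E_g\Big[Y_n(t)\sum_k\frac{d_k}{\sqrt n}\Big],\qquad
t\bar F_n'(t)=\E_g\Big[Y_n(t)\sum_k\frac{2-|d_k|^2}{\sqrt n}\Big],
\end{equation}
respectively. By \eqref{eq:incr} and the Cauchy--Schwarz inequality, the right sides are bounded and have increments $O(|t'-t|^{1/64}+n^{-1/200})$. Since $\bar F_n\to F$, the Arzel\`a--Ascoli argument shows that $\bar F_n'$ converges locally uniformly to a continuous function $\rho=F'$. This holds on $\R$ in the Toeplitz case and on $\R\setminus\{0\}$ in the Hankel case. In the Toeplitz case $\rho$ is H\"older continuous, and \eqref{eq:incr} with an infinite endpoint gives $\rho(t)\le Ce^{-ct^2}$. In particular the shift in \eqref{eq:A} changes the Kolmogorov distance to $F$ by at most $C|x_0|/\sqrt n$. This proves the theorem.
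\end{proof}

It remains to prove Lemma \ref{lem:edge}. The idea is to cut the input into blocks, each of which influences the chosen Fourier coefficients through only boundedly many linear forms. Step 2 adapts the differencing argument of Cook and Nguyen \cite{CN}.

\begin{proof}[Proof of Lemma \ref{lem:edge}]
The vector $d/\sqrt n$ has bounded moments of every order, and we shall have $\|Q\|_{g,2}\le1$. So a cutoff at $|d|=n^2$ changes both expectations by less than any power of $n$. We may therefore assume that $\Psi$ has supremum and Lipschitz constant at most $n^{4B}$ on the whole space. Constants below may depend on all fixed parameters.

\smallskip\noindent\textbf{Step 1. Independent blocks.}
Let $\beta=1/(100(2p^2+1))$. For some integer $0\le h\le p^2$, the interval $(L^{-1+2h\beta},L^{-1+(2h+2)\beta}]$ contains none of the distances $|\omega_{W_i}-\omega_{W_j}|$. Put $b=\lceil L^{1-(2h+1)\beta}\rceil$, so that $L^{0.99}\le b\le n$. Choose a maximal subset $\xi_1,\dots,\xi_m$ of the $\omega_{W_i}$ with mutual distances greater than $L^{-1+2h\beta}$. These distances are then at least $L^\beta/b$, and every $\omega_k$ with $k\in\bigcup W_i$ lies within $CL^{-\beta}/b$ of some $\xi_i$.

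Divide the indices of the input into consecutive blocks $I$ with $b\le|I|\le2b$. Fix a large integer $R$. For a block beginning at $j_0$ and for $j\in I$, let $v_j\in\R^{2mR}$ consist of the real and imaginary parts of
$$\Big(\frac{j-j_0}b\Big)^re(\xi_ij),\qquad0\le r<R,\quad1\le i\le m .$$
In the Toeplitz case we divide $v_0$ by $\sqrt2$; this affects none of the estimates below. The vectors $X_I=b^{-1/2}\sum_{j\in I}x_jv_j$ are independent. Taylor expansion of $e((\omega_k-\xi_i)(j-j_0))$ gives
$$d=\Lambda\big((X_I)_I\big)+O(nL^{-\beta R}|x|),$$
where $|x|$ is the Euclidean norm of the input vector and $\Lambda$ is a linear map of norm $O(n)$. For large $R$ we may thus replace $\Psi$ by $\Psi\circ\Lambda$ in both expectations, with error $o(n^{-B})$. With the same error we may add to each $X_I$ an independent $N(0,\tau^2\mathrm{Id})$ vector, where $\tau=n^{-5B-3}$.

Abel summation gives $\sum_j((j-j_0)/b)^re(\theta j)=O(1/\dz\theta)$ over any subinterval of $I$. By \eqref{eq:nonres} and the separation of the $\xi_i$, the oscillating terms in $\sum_j\langle\zeta,v_j\rangle^2$ are $O(|\zeta|^2bL^{-\beta})$. The other terms are squared moduli of polynomials of degree less than $R$. So for any interval $J\subseteq I$ with $|J|\ge b/\log^4n$,
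\begin{equation}\label{eq:lower}
\sum_{j\in J}\langle\zeta,v_j\rangle^2\ge c\,|\zeta|^2\,|J|\,(|J|/b)^{2R}.
\end{equation}
In particular the covariance matrix $\Sigma$ of $X_I$ and its inverse are bounded. The cumulants of $X_I$ of order $r\ge3$ are $O(b^{1-r/2})=O(b^{-r/6})$. By \eqref{eq:nonres} and Abel summation, those of order three are $O(b^{-3/2}L^{2/3})$. Hence all cumulants of order at least three are also $O(L^{-0.81})$.

\smallskip\noindent\textbf{Step 2. An arithmetic estimate.}
We claim that for fixed $c_0,B'>0$ and large $n$,
\begin{equation}\label{eq:dioph}
\sum_{j\in I}\dz{\langle\zeta,v_j\rangle}^2\ge\log^2n\qquad\text{whenever }c_0\le|\zeta|\le n^{B'}.
\end{equation}
Suppose not. Put $w_j=\langle\zeta,v_j\rangle$, and let $a_j$ be an integer nearest to $w_j$. By Dirichlet's theorem there is $1\le q\le L^{1/100}$ with $\dz{q\xi_i}\le CL^{-1/(100p)}$ for all $i$. Let $\Delta$ be the difference operator with step $q$. It maps a sequence $P((j-j_0)/b)e(\xi_ij)$ with $\deg P<R$ to one of the same form, and multiplies the size of the coefficients by $O(\dz{q\xi_i}+q/b)$. So there is a fixed $k$ with $|\Delta^kw_j|\le\frac14$ throughout the block.

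Only $O(\log^2n)$ indices have $\dz{w_j}\ge2^{-k-1}$. Choose an interval $J\subseteq I\setminus\{0\}$ of length at least $b/\log^3n$ containing none of them. Within $J$ the integers $\Delta^ka_j$ have modulus less than $1$, so they vanish. Thus on each residue class modulo $q$ in $J$, the sequence $a_j$ is a polynomial of degree less than $k$, with coefficients bounded by a fixed power of $n$.

Let $0\le\psi\le1$ be a fixed smooth bump function, rescaled so that it is supported in $J$ and equals $1$ on the middle half of $J$. Put $T=|J|/q$. On one residue class, $\sum_j\psi(j)w_ja_j$ is a sum of boundedly many expressions $\sum_l\phi(l/T)e(\pm q\xi_il)$. Here $\phi$ is smooth with bounded support, and $|\phi^{(r)}|\le C_rn^{C}$ with $C$ independent of $r$. The windows are good, so
$$T\dz{q\xi_i}\ge|J|L^{-2/3}\ge L^{0.3}.$$
Repeated summation by parts shows that each such expression is smaller than any power of $n$. Hence $\sum_j\psi(j)w_ja_j=o(1)$, and $V=\sum_j\psi(j)w_j^2$ satisfies
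$$V=\sum_j\psi(j)w_j(w_j-a_j)+o(1)\le\sqrt V\log n+o(1).$$
But \eqref{eq:lower} gives $V\ge b/(\log n)^C$. This contradiction proves \eqref{eq:dioph}.

\smallskip\noindent\textbf{Step 3. Expansion in one block.}
Let $\chi$ be the characteristic function of $X_I$, and fix a large number $M$. For $|\zeta|\le\log n$, Taylor expansion of $\log\chi$ and then of the exponential gives
$$\chi(\zeta)=e^{-\langle\zeta,\Sigma\zeta\rangle/2}\big(1+P(i\zeta)\big)+O(n^{-M}).$$
Here $P$ is a real polynomial of bounded degree, whose terms are products of cumulant terms of order at least three. By Step 1, its coefficients of degree $r$ are $O(\min\{L^{-0.81},b^{-r/6}\})$.

For $\log n\le|\zeta|\le c\sqrt b$ we have $|\chi(\zeta)|\le e^{-c|\zeta|^2}$. For larger $\zeta$ we use
$$|\E e^{iyx_0}|^2=\E\cos(yz)\le\exp\big(-8\,\E\dz{yz/2\pi}^2\big),\qquad z=x_0-x_1 .$$
With positive probability $|z|$ lies in a fixed compact subset of $(0,\infty)$. So \eqref{eq:dioph} gives $|\chi(\zeta)|\le e^{-c\log^2n}$ for $c\sqrt b\le|\zeta|\le n/\tau$. Beyond $n/\tau$, the characteristic function of the added Gaussian vector has negligible integral.

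The function $e^{-\langle\zeta,\Sigma\zeta\rangle/2}(1+P(i\zeta))$ is the Fourier transform of a signed measure $(1+q_I)\,dN(0,\Sigma)$. The polynomial $q_I$ has mean zero, and its Hermite component of degree $r$ satisfies
\begin{equation}\label{eq:q}
\|q_{I,r}\|_{g,2}\le C\min\{L^{-0.81},b^{-r/6}\}.
\end{equation}
Convolve this measure and the law of $X_I$ with $N(0,\tau^2\mathrm{Id})$. By Fourier inversion the two densities differ by $O(n^{1-M})$ uniformly. Both have total variation $O(n^{-M})$ outside the ball of radius $n$. So they differ by $O(n^{2mR+1-M})$ in total variation.

\smallskip\noindent\textbf{Step 4. Product over the blocks.}
There are at most $2n/b$ blocks. If $M$ is large enough, the two product measures differ by $o(n^{-5B})$ in total variation. This proves the expansion with
$$1+Q=\prod_I\big(1+q_I(X_I)\big).$$
By independence and \eqref{eq:q},
$$\|Q\|_{g,2}^2\le\exp(CnL^{-2.61})-1\le CnL^{-2.6}\le Cn^{-0.27}.$$
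Similarly, the Hermite components $Q_r$ of $Q$ satisfy
$$1+\sum_rn^{r/150}\|Q_r\|_{g,2}^2=\prod_I\Big(1+\sum_rn^{r/150}\|q_{I,r}\|_{g,2}^2\Big)=1+o(1).$$
Here we used the first bound in \eqref{eq:q} for $r\le30$, and the second, with $b\ge n^{0.48}$, for $r>30$. The bound on $Q^{>K}$ follows.
\end{proof}

\section{Proof of Theorem \ref{thm:donsker}}\label{sec:donsker}

Tightness is given by \eqref{eq:tight}, so it remains to identify the limit. Let $A^\circ$ be $H_n$, or $T_n$ with its diagonal replaced by zero. The convergence in the next lemma is essentially known \cite{LSW,KM,KMS}. Since we need all polynomials, as well as the lower bound, we include a short proof at the end of the section.

\begin{lemma}\label{lem:poly}
For every real polynomial $f$, the limit $\sigma_f^2=\lim n^{-1}\Var\Tr f(A^\circ)$ exists, and
$$\frac1{\sqrt n}\big(\Tr f(A^\circ)-\E\Tr f(A^\circ)\big)\stackrel d\longrightarrow N(0,\sigma_f^2).$$
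Moreover $\sigma_f\ge\limsup n^{-1/2}\|(\Tr f(A^\circ))^{>2}\|_{g,2}$. In the Hankel case $\sigma_f=0$ for odd $f$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:donsker}]
By \eqref{eq:tight}, the pairs $(x_0,Y_n)$ are tight. In any subsequential limit $(x_0,Y)$, the process $Y$ is continuous and vanishes at $\pm\infty$.

By \eqref{eq:incr}, $\|Y_n(t)\|_2\le C(e^{-ct^2}+n^{-1/200})$. The expected spectral moments of $A$ are bounded, so Markov's inequality also gives $\|Y_n(t)\|_2\le C_m\sqrt n(1+|t|)^{-m}$ for every $m$. Combining the two bounds, we get, for every $m$,
\begin{equation}\label{eq:tail}
\|Y_n(t)\|_2\le Ce^{-ct^2}+C_mn^{-1/400}(1+|t|)^{-m}.
\end{equation}
Hence $\|Y(t)\|_2\le Ce^{-ct^2}$. Also, for every polynomial $\varphi$, the integral $\int Y_n\varphi\,dt$ converges along the subsequence to $\int Y\varphi\,dt$, jointly with $x_0$. Its mean tends to zero by \eqref{eq:incr} and \eqref{eq:tail}.

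Integration by parts gives
$$\int Y_nf'\,dt=-\frac1{\sqrt n}\Big(\Tr f(A)-n\int f\,dF\Big).$$
In the Hankel case $A=A^\circ$, and we put $G=Y$. In the Toeplitz case $A=A^\circ+\sqrt{2/n}\,x_0I$ with $A^\circ$ independent of $x_0$, so in $L^2$
\begin{equation}\label{eq:shift}
\frac1{\sqrt n}\Tr f(A)=\frac1{\sqrt n}\Tr f(A^\circ)+\sqrt2\,x_0\int f'\rho\,dt+o(1).
\end{equation}
In this case we put $G=Y+\sqrt2\,x_0\rho$. By Lemma \ref{lem:poly}, $\int Gf'\,dt$ has law $N(0,\sigma_f^2)$ for every polynomial $f$, and in the Toeplitz case it is independent of $x_0$. In the Hankel case the limit does not involve $x_0$, and we may realise $G$ independently of it.

We have $\|\int G\varphi\,dt\|_2\le C\int|\varphi|e^{-ct^2}dt$, and polynomials are dense in $L^1(e^{-ct^2}dt)$. So for every continuous $\varphi$ with compact support, $\int G\varphi\,dt$ is centred Gaussian and independent of $x_0$, with a variance that does not depend on the subsequence. Since $G$ is continuous, it is a centred Gaussian process independent of $x_0$, and its law is uniquely determined. Thus the whole sequence converges. In the Hankel case $G$ is orthogonal to all even polynomials, so it is odd.

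For $T_n$ we still have to undo the shift $h=(\sqrt2-1)x_0/\sqrt n$ in \eqref{eq:A}. By \eqref{eq:tight} and the uniform continuity of $\rho$,
$$\sqrt n\big(F_n(t)-F(t)\big)=Y_n(t+h)+\sqrt n\big(F(t+h)-F(t)\big)$$
converges as a process to $Y+(\sqrt2-1)x_0\rho=G-x_0\rho$.

It remains to prove nondegeneracy. Lemma \ref{lem:poly} and \eqref{eq:shift} give, for polynomials $\varphi$,
$$\Big\|\int G\varphi\,dt\Big\|_2\ge\limsup_{n\to\infty}\Big\|\Big(\int Y_n\varphi\,dt\Big)^{>2}\Big\|_{g,2}.$$
On functions of polynomial growth, both sides are seminorms bounded by $C\int|\varphi|e^{-ct^2}dt$, by \eqref{eq:tail}. So the inequality extends to continuous $\varphi$ with compact support. Letting $\varphi$ concentrate at $t$ and using \eqref{eq:incr}, we obtain
$$\|G(t)\|_2\ge\limsup_{n\to\infty}\|Y_n(t)^{>2}\|_{g,2}.$$
Put
$$h_{n,k}(z)=\E_g[N(t)\mid d_k=z]-\E_gN(t),\qquad h_n=\frac1n\sum_kh_{n,k}.$$
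The rank two bound gives $|h_n|\le2$. We regard these functions as elements of $L^2$ of the common Gaussian law of the $d_k$. By orthogonality and convexity,
$$\|Y_n(t)^{>2}\|_{g,2}^2\ge\frac1n\sum_k\|h_{n,k}^{>2}\|_{g,2}^2\ge\|h_n^{>2}\|_{g,2}^2 .$$
Suppose that $\Var G(t)=0$. Then a subsequence of $h_n$ converges in $L^2$ to a polynomial of degree at most two. This polynomial is bounded and centred, so it is zero. On the other hand, \eqref{eq:density} shows that $\E_g[h_n(d_1)d_1]\to-2\rho(t)$ in the Toeplitz case, and that $\E_g[h_n(d_1)(2-|d_1|^2)]\to t\rho(t)$ in the Hankel case when $t\ne0$. Therefore $t$ is not a bulk point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $Z$ is continuous, the largest jump of $\sqrt nF_n$ tends to zero in probability. So (i) follows by integration by parts, whatever values $f$ takes at its discontinuities. Part (ii) follows from the continuous mapping theorem, as $Z(t)$ has no atom at a bulk point $t$. For (iii), note that $\lambda_k\le t+u/\sqrt n$ exactly when $F_n(t+u/\sqrt n)\ge k/n$. The probability of this event tends to that of $\{Z(t)+u\rho(t)\ge0\}$.
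\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Expand $m\ge2$ traces of powers of $A^\circ$ as sums over closed walks. By the formula for cumulants of products, their joint cumulant is a sum over partitions $\pi$ of the steps that connect all $m$ walks. The blocks $a$ of $\pi$ have size $|a|\ge2$, and we call them \emph{letters}. The term indexed by $\pi$ equals $n^{-\sum|a|/2}$, times a product of cumulants of $x_0$, times the number of $m$-tuples of walks in which all steps of each letter use the same input variable. We identify a letter with the index of that variable. In the Toeplitz case we also fix the direction of every step.

Each walk closes exactly when a certain linear form vanishes. For a Toeplitz walk this form is the signed sum of its letters. For a Hankel walk of even length it is their alternating sum. For a Hankel walk of odd length, which we call \emph{odd}, the form also involves the starting point. We call a walk that is not odd \emph{null} if its form is identically zero, and \emph{active} otherwise. An active form may be assumed to involve at least two letters: Toeplitz letters are nonzero, and the coefficients of an alternating sum of even length add up to zero.

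If the forms have rank $r$, there are $O(n^{|\pi|+m-r})$ tuples of walks. After division by $n^{m/2}$ the term is therefore $O(n^{(m-\kappa)/2})$, where $\kappa=2r+\sum_a(|a|-2)$. We show that $\kappa\ge m$, with equality only if $m=2$.

In the coefficient matrix of the active forms, choose columns that form a basis of the column space, and call the corresponding letters \emph{pivots}. Then
$$\kappa=2\,\#\{\text{odd walks}\}+\sum_{\text{pivots}}|a|+\sum_{\text{other letters}}(|a|-2).$$
Charge each active walk to a pivot that it contains. Charge each null walk to a letter that it shares with another walk. A letter lying in $z$ null walks and $y$ other walks has $|a|\ge2z+y$. So a pivot receives at most $|a|$ charges. Any other shared letter has $y+z\ge2$ and receives at most $z\le|a|-2$ charges. Hence $\kappa\ge m$.

Suppose that $\kappa=m$. Then these bounds are attained for every choice of pivots and charges. So there is no odd walk, and no pivot lies in a null walk. Each active walk contains exactly one pivot, exactly once. Each null walk has exactly one shared letter, and for this letter $y+z=2$ and $|a|=2z+y$. The case $y=1$ is impossible, since the letter would have a nonzero column and could be chosen as a pivot. So if there is a null walk, then $m=2$, the two walks share one letter that occurs twice in each, and all other letters have size two.

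If there is no null walk, then all letters other than pivots have size two. Walks with the same pivot have proportional forms, and these forms involve a further letter. So each pivot lies in exactly two walks. A letter shared by one of these with a third walk would have a nonzero coefficient in both, and hence size at least three. So again $m=2$, and now $\pi$ is a pair partition.

Thus the normalised cumulants of order at least three tend to zero. The covariances converge, because the relevant counts are numbers of lattice points in dilates of fixed polytopes. This proves asymptotic normality. Odd walks do not contribute, which gives the last assertion of the lemma.

Pair partitions contribute the same amount as for Gaussian input. By Wick's formula, the terms with one letter occurring twice in each walk, and all other letters paired within a walk, add up to $(\E x_0^4-3)\sum_j\delta_j^2$, where $\delta_j=\frac12\E_g\,\partial_{x_j}^2\Tr f(A^\circ)$. Since $\E x_0^4\ge1$,
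$$\Var\Tr f(A^\circ)\ge\Var_g\Tr f(A^\circ)-2\sum_j\delta_j^2-o(n).$$
For Gaussian input, $2\sum_j\delta_j^2$ is the variance of the projection of $\Tr f(A^\circ)$ on the span of the $x_j^2-1$. This projection is orthogonal to the components of degree greater than two, and the lower bound on $\sigma_f$ follows.
\end{proof}

\end{document}
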